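\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,booktabs}
\usepackage{tikz}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gapT}{\Delta_{\mathbf{T}}}
\newcommand{\gapC}{\Delta_{\mathbf{C}}}
\newcommand{\eul}{\gamma_{\mathrm{E}}}

\title{Slack Rescaling and the Term-by-Term Conjecture for Positive Multilinear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A multilinear polynomial with positive coefficients defines an increasing supermodular function. Applying slack rescaling to each of its monomials gives the term-by-term relaxation of global optimization. Luedtke, Namazifar and Linderoth conjectured that the gap of this relaxation is within a constant factor of the gap between the concave and convex envelopes. We disprove the conjecture and determine the worst ratio for degree $d$ up to an additive constant. It is
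\[
\frac{\ln d}{\ln\ln d+1-\eul}+O(1),
\]
where $\eul$ is Euler's constant. We then show that this growth is the price of tractability: for every large fixed $d$, no polynomial time relaxation of any kind guarantees the ratio $\ln d/(\ln\ln d+11)$ unless $\mathrm{P}=\mathrm{NP}$. Both lower bounds are certified by a modular transformation followed by a weak duality bound that resembles margin rescaling in a subset of the variables. An explicit family with unit coefficients, on which the certificate is exact, illustrates the results.
\end{abstract}

\section{Introduction}

Methods for global optimization commonly relax a polynomial by replacing each monomial with its convex and concave envelopes \cite{McCormick,Crama}. The quality of the result at a point can be measured by its \emph{gap}, the distance between the upper and the lower estimate. The smallest possible gap is that between the envelopes of the whole polynomial. For bilinear functions with positive coefficients, Luedtke, Namazifar and Linderoth \cite{LNL} proved that the ratio of these two gaps is at most $2$. They conjectured that it is bounded by a constant for all multilinear functions with positive coefficients on non-negative boxes. To our knowledge, the conjecture has remained open.

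In this work we settle it, and relate it to Blaschko's treatment of slack and margin rescaling as convex extensions of supermodular functions \cite{Blaschko}. The multiplicative factor in slack rescaling is the convex closure of a monomial, so the term-by-term relaxation is a sum of slack rescalings (Proposition~\ref{prop:order}). A modular transformation turns the gap between the envelopes into the concave closure of a non-negative function (Lemma~\ref{lem:shift}). Weak duality, in a form resembling the additive maximization in margin rescaling, then bounds that closure (Lemma~\ref{lem:margin}).

Let $R(d)$ be the worst ratio of the gaps over positive multilinear functions of degree at most $d$. We prove upper and lower bounds on $R(d)$ that differ by an additive constant (Propositions~\ref{prop:upper} and~\ref{prop:lower}), and conclude that $R(d)\sim\ln d/\ln\ln d$ (Corollary~\ref{cor:main}). We further prove that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial time relaxation improves even the leading constant (Proposition~\ref{prop:hard}). Figure~\ref{fig:summary} places these results in the partial order of extensions from \cite{Blaschko}.

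\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth]
\node (c) at (0,0) {$\mathbf{C}$};
\node[draw] (t) at (4.6,0) {$\mathbf{T}$};
\node (j1) at (7.2,0.7) {$\mathbf{J}_1$};
\node (j2) at (7.2,-0.7) {$\mathbf{J}_2$};
\node (m) at (9.6,0.7) {$\mathbf{M}_\gamma$};
\node (s) at (9.6,-0.7) {$\mathbf{S}$};
\draw[->] (c)--(t) node[midway,above] {ratio $\sim\ln d/\ln\ln d$}
  node[midway,below] {Cor.~\ref{cor:main}, Prop.~\ref{prop:hard}};
\draw[->] (t)--(j1) node[midway,sloped,above] {Prop.~\ref{prop:order}};
\draw[->] (t)--(j2) node[midway,sloped,below] {Prop.~\ref{prop:order}};
\draw[->] (j1)--(m); \draw[->] (j2)--(m); \draw[->] (j2)--(s);
\end{tikzpicture}
\caption{Convex extensions of positive multilinear functions. Each arrow points to a dominated extension. $\mathbf{C}$ is the convex closure and $\mathbf{T}$ the term-by-term extension. The order among $\mathbf{J}_1$, $\mathbf{J}_2$, margin rescaling $\mathbf{M}_\gamma$ and slack rescaling $\mathbf{S}$ is from \cite{Blaschko}.}
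\label{fig:summary}
\end{figure}

The closest earlier work concerns degree two. Besides the bound of \cite{LNL}, Boland et al.\ \cite{Boland} showed that the worst ratio for bilinear functions of $n$ variables with coefficients of both signs is $\Theta(\sqrt n)$. In higher degree, linearizing the terms separately gives an exact description precisely for Berge-acyclic hypergraphs \cite{DelPia,Buchheim}. After complementing the variables and the function, our class becomes that of coverage functions, for which the relaxation is within a factor $1-1/e$ in \emph{value} \cite{GW,AS}. That guarantee does not control the gap, which may be far smaller than the value. Its proof uses independent rounding, whose weakness on functions such as $X_1(1-X_2)$ was observed in \cite{RS}. Geometrically weighted levels, which we use in Sections~\ref{sec:hard} and~\ref{sec:example}, also produce a ratio of order $\log m/\log\log m$ in the approximation of budget additive valuations on $m$ items by gross substitutes \cite{DFFP}. Our reduction follows the method of long codes and influential coordinates \cite{KKMO}, and starts from the 2-to-1 games theorem \cite{KMS17,DKKMS,KMS23}.

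Section~\ref{sec:prelim} gives the definitions and basic lemmas, Section~\ref{sec:main} proves the three bounds, and Section~\ref{sec:example} computes both gaps exactly on a simple family.

\section{Mathematical Preliminaries}\label{sec:prelim}

We identify subsets of a finite base set $V$ with vectors in $\{0,1\}^V$. We write $[\,\cdot\,]$ for the Iverson bracket and $(t)_+=\max(t,0)$.

\begin{definition}[Positive multilinear function]
For non-empty $A\subseteq V$, let $\chi_A(x)=\prod_{i\in A}x_i$. The class $\mathcal{P}_d$ consists of the functions $g=\sum_{1\le|A|\le d}c_A\chi_A$ with all $c_A\ge0$, over any base set.
\end{definition}
As set functions, the members of $\mathcal{P}_d$ are increasing and supermodular.

\begin{definition}[Convex and concave closure]
A \emph{rounding} of $x\in[0,1]^V$ is a random vector $X\in\{0,1\}^V$ with $\E X=x$. The convex closure $\mathbf{C}g(x)$ is the minimum of $\E g(X)$ over all roundings of $x$. The concave closure $\mathbf{U}g(x)$ is the maximum.
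\end{definition}
For a multilinear polynomial, these are its convex and concave envelopes on the unit cube \cite{Rikun}. The next lemma is classical, see \cite{Crama,LNL}.

\begin{lemma}\label{lem:closures}
For $g\in\mathcal{P}_d$ we have $\mathbf{U}g(x)=\sum_Ac_A\min_{i\in A}x_i$. For a single monomial, $\mathbf{C}\chi_A(x)=\bigl(1-\sum_{i\in A}(1-x_i)\bigr)_+$.
\end{lemma}
\begin{proof}
Every rounding satisfies $\E\chi_A(X)\le\min_{i\in A}x_i$. Equality holds for all $A$ at once when $X_i=[\theta\le x_i]$ with $\theta$ uniform on $[0,1]$.

The union bound shows that $\E\chi_A(X)$ is at least the second expression. To attain it, place arcs of lengths $1-x_i$, $i\in A$, end to end on a circle of length one. Set $X_i=0$ when a uniform point of the circle falls in the $i$th arc.
\qed\end{proof}

\begin{definition}[Slack and margin rescaling \cite{Tso,Yu,Blaschko}]
For a set function $\ell$,
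\begin{align}
\mathbf{S}_+\ell(x)&=\max_{B\subseteq V}\ \ell(B)\Bigl(1-\sum_{i\in B}(1-x_i)\Bigr),\\
\mathbf{M}\ell(x)&=\max_{B\subseteq V}\ \Bigl(\ell(B)-\sum_{i\in B}(1-x_i)\Bigr).
\end{align}
\end{definition}
The extensions $\mathbf{S}$ and $\mathbf{M}_\gamma$ of \cite{Blaschko} apply these formulas after removing a modular part and, for $\mathbf{M}_\gamma$, rescaling. We will use the formula for $\mathbf{M}$ at arbitrary real vectors $x$.

\begin{definition}[Term-by-term extension]
For $g=\sum_Ac_A\chi_A\in\mathcal{P}_d$, let $\mathbf{T}g=\sum_Ac_A\,\mathbf{C}\chi_A$.
\end{definition}

Write $g(i\mid B)=g(B\cup\{i\})-g(B)$. The extensions $\mathbf{J}_1g$ and $\mathbf{J}_2g$ of \cite{Blaschko} are the maxima over $B\subseteq V$ of the respective planes
\begin{align}
&g(B)+\sum_{i\notin B}x_i\,g(i\mid B)-\sum_{i\in B}(1-x_i)\,g(i\mid V\setminus\{i\}),\label{eq:J1}\\
&g(B)+\sum_{i\notin B}x_i\,g(i\mid\emptyset)-\sum_{i\in B}(1-x_i)\,g(i\mid B\setminus\{i\}).\label{eq:J2}
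\end{align}
For supermodular $g$, these planes lie below $g$ at every vertex \cite{NWF}.

\begin{proposition}\label{prop:order}
For $g\in\mathcal{P}_d$,
\[
\mathbf{T}g=\sum_Ac_A\,\mathbf{S}_+\chi_A
\qquad\text{and}\qquad
\max(\mathbf{J}_1g,\mathbf{J}_2g)\le\mathbf{T}g\le\mathbf{C}g .
\]
\end{proposition}
\begin{proof}
In the maximum defining $\mathbf{S}_+\chi_A$, a set $B\not\supseteq A$ gives zero, and the best set $B\supseteq A$ is $A$. Hence $\mathbf{S}_+\chi_A=\mathbf{C}\chi_A$ by Lemma~\ref{lem:closures}. Every rounding has $\E g(X)\ge\sum_Ac_A\mathbf{C}\chi_A(x)$, so $\mathbf{T}g\le\mathbf{C}g$. For fixed $B$, the planes \eqref{eq:J1} and \eqref{eq:J2} are linear in $g$, and for $g=\chi_A$ they lie below $\mathbf{C}\chi_A$. Summing over $A$ gives the remaining inequality.
\qed\end{proof}

\subsection{Relaxation gaps}

\begin{definition}[Gap ratio \cite{LNL}]
Let $\gapT g=\mathbf{U}g-\mathbf{T}g$ and $\gapC g=\mathbf{U}g-\mathbf{C}g$. We denote by $R(d)$ the least $R$ such that $\gapT g(x)\le R\,\gapC g(x)$ for all $g\in\mathcal{P}_d$ and all $x$ in the unit cube.
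\end{definition}
By Lemma~\ref{lem:closures}, $\mathbf{U}g$ is also the sum of the concave envelopes of the terms. Thus $\gapT g$ is the term-by-term gap of \cite{LNL}, and their conjecture requires $\sup_dR(d)<\infty$.

Fix $x$. In each monomial $A$, choose an index $i_A$ that minimizes $x_i$. We call it the \emph{head} of $A$, and call the other indices its \emph{tails}. Put
\begin{equation}
u_A=x_{i_A},\qquad s_A=\sum_{i\in A\setminus\{i_A\}}(1-x_i),\qquad D_A(X)=X_{i_A}-\chi_A(X).
\end{equation}
So $D_A(X)$ equals one when the head is one and some tail is zero, and equals zero otherwise. The function $D=\sum_Ac_AD_A$ is a modular function minus $g$.

\begin{lemma}[Modular transformation]\label{lem:shift}
We have
\[
\gapT g(x)=\sum_Ac_A\min(u_A,s_A),\qquad \gapC g(x)=\max_X\E D(X),
\]
where $X$ ranges over the roundings of $x$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:closures}, the gap of $\chi_A$ is $u_A-(u_A-s_A)_+=\min(u_A,s_A)$. Every rounding satisfies $\E D(X)=\mathbf{U}g(x)-\E g(X)$.
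\qed\end{proof}

\begin{lemma}[Margin rescaling certificate]\label{lem:margin}
Partition $V$ into $Z$ and $Y$, and write $D_y=D(\cdot,y)$ for $y\in\{0,1\}^Y$. Let $m\in\mathbb{R}^Z$ be a vector of margins, and let $h$ be an affine function such that
\begin{equation}
\mathbf{M}D_y(\mathbf{1}-m)=\max_{z\in\{0,1\}^Z}\bigl(D(z,y)-\langle m,z\rangle\bigr)\le h(y)
\quad\text{for all }y\in\{0,1\}^Y.
\end{equation}
Then $\gapC g(x)\le\langle m,x_Z\rangle+h(x_Y)$.
\end{lemma}
\begin{proof}
Take expectations in $D(z,y)\le\langle m,z\rangle+h(y)$ and use Lemma~\ref{lem:shift}.
\qed\end{proof}
This is weak duality. In our constructions all heads lie in $Z$ and all tails in $Y$. Then $D_y$ is modular, and the maximization separates over the heads.

\section{Slack rescaling term by term}\label{sec:main}

The upper and lower bounds on $R(d)$ are governed by the same integral.

\begin{definition}
For $\Lambda>0$, let
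\begin{equation}
\Phi(\Lambda)=\int_{1/\Lambda}^\infty\frac{1-e^{-w}}{w^2}\,dw,
\qquad \rho(\Lambda)=\frac{\Lambda}{\Phi(\Lambda)}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:rho}
For $\delta>0$,
\begin{equation}\label{eq:rhoint}
\int_0^\delta\bigl(1-e^{-\delta/(\Lambda\theta)}\bigr)\,d\theta=\frac{\delta}{\rho(\Lambda)}.
\end{equation}
If $\Lambda=\ln d+O(\ln\ln d)$ as $d\to\infty$, then $\rho(\Lambda)=\ln d/(\ln\ln d+1-\eul)+O(1)$.
\end{lemma}
\begin{proof}
For \eqref{eq:rhoint}, substitute $w=\delta/(\Lambda\theta)$. Integration by parts and the expansion of the exponential integral give
\[
\Phi(\Lambda)=\Lambda\bigl(1-e^{-1/\Lambda}\bigr)+\int_{1/\Lambda}^\infty\frac{e^{-w}}{w}\,dw
=\ln\Lambda+1-\eul+O(1/\Lambda).
\]
The second claim follows because $\ln\Lambda=\ln\ln d+O(\ln\ln d/\ln d)$.
\qed\end{proof}

\subsection{Upper bound}

We construct two roundings that depend only on $x$ and $d$. For every monomial, one of them recovers a fixed share of the gap.

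\begin{proposition}\label{prop:upper}
Let $d\ge2$, and let $\Lambda$ be the unique solution of $\Lambda=1+\ln(\Lambda^2d)$ with $\Lambda\ge2$. Then $R(d)\le\rho(\Lambda+2)+3$.
\end{proposition}
\begin{proof}
Fix $x$ and let $p_i=1-x_i$. Let $X$ be the rounding with independent coordinates.

To define the second rounding $X'$, draw $\theta$ uniformly from $(0,1]$. If $x_i<1/2$, set $X'_i=[\theta\le x_i]$. If $x_i\ge1/2$, consider
\begin{equation}
q_i^0(\theta)=\min\Bigl(1,\frac{p_i}{\Lambda\theta}\Bigr)\,[\theta\le\Lambda d\,p_i].
\end{equation}
Its integral over $(0,1]$ is at most $(p_i/\Lambda)(1+\ln(\Lambda^2d))=p_i$. Hence some convex combination $q_i$ of $q_i^0$ and the constant $1$ has integral exactly $p_i$, and $q_i^0\le q_i\le1$. Given $\theta$, set $X_i'=0$ with probability $q_i(\theta)$, independently over these $i$. Then $\E X'=x$.

Fix $A$ with $|A|\le d$, and write $u=u_A$, $s=s_A$ and $\delta=\min(u,s)$. We claim that
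\begin{equation}\label{eq:perterm}
\delta\le3\,\E D_A(X)+\rho(\Lambda+2)\,\E D_A(X').
\end{equation}
Both expectations are non-negative, so we may assume $\delta>0$.

\emph{Case $\max(u,s)\ge1/2$.} Independence gives $\E D_A(X)\ge u(1-e^{-s})$. If $s\ge1/2$, this is at least $(1-e^{-1/2})u$. If $s<1/2\le u$, concavity gives $1-e^{-s}\ge2s(1-e^{-1/2})$, so it is at least $(1-e^{-1/2})s$. As $1-e^{-1/2}>1/3$, inequality \eqref{eq:perterm} holds.

\emph{Case $u,s<1/2$.} Every tail has $p_i<1/2$. Fix $\theta\le\delta$, so that the head equals one in $X'$. The tails with $\Lambda d\,p_i<\theta$ have $\sum p_i\le\theta/\Lambda\le\delta/\Lambda$. The other tails therefore have $\sum p_i\ge\delta(1-1/\Lambda)$. Since $1-\min(1,t)\le e^{-t}$, the conditional probability that all tails equal one is at most
\[
\exp\Bigl(-\frac{\delta(\Lambda-1)}{\Lambda^2\theta}\Bigr)
\le\exp\Bigl(-\frac{\delta}{(\Lambda+2)\theta}\Bigr),
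\]
where we used $(\Lambda-1)(\Lambda+2)\ge\Lambda^2$. Integrating over $\theta\le\delta$ with \eqref{eq:rhoint} gives $\E D_A(X')\ge\delta/\rho(\Lambda+2)$. This proves \eqref{eq:perterm}.

Multiply \eqref{eq:perterm} by $c_A$, sum over $A$, and apply Lemma~\ref{lem:shift}.
\qed\end{proof}

\subsection{Lower bound}

In the next construction, heads of many different sizes share one set of tails. The extension $\mathbf{T}$ lets each head use the entire probability with which a tail is zero. A rounding has to divide that probability among the scales.

\begin{proposition}\label{prop:lower}
For all large $d$, there are $g\in\mathcal{P}_d$ in at most $d$ variables and a point $x$ such that
\[
\frac{\gapT g(x)}{\gapC g(x)}\ge\rho(H)-o(1),\qquad\text{where }H=\ln d-O(\ln\ln d).
\]
\end{proposition}
\begin{proof}
Let $N=\lfloor d/2\rfloor$, $k_0=\lceil\ln d\rceil$ and $H=\sum_{k=k_0}^{N-1}1/(k+1)$. Take variables $y_1,\dots,y_N$ and $z_{k_0},\dots,z_{N-1}$. With $\bar y=\frac1N\sum_iy_i$, define on binary vectors
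\begin{equation}
g(z,y)=\sum_{k=k_0}^{N-1}\frac{N}{k(k+1)}\,z_k\,\bar y^{\,k}.
\end{equation}
Let $I_k$ be the set of values of $k$ independent uniform draws from $\{1,\dots,N\}$. For binary $y$ we have $\bar y^{\,k}=\E\chi_{I_k}(y)$. This expresses $g$ as a member of $\mathcal{P}_d$.

Let $x$ give the value $1-1/N$ to each $y_i$ and the value $k/N$ to $z_k$. The monomial $z_k\chi_{I_k}(y)$ has head $z_k$, with $u=k/N$ and $s=|I_k|/N\le u$. Moreover,
\[
\E|I_k|/N=1-(1-1/N)^k\ge k/N-k^2/(2N^2).
\]
Lemma~\ref{lem:shift} now gives
\begin{equation}\label{eq:lowT}
\gapT g(x)\ge\sum_{k=k_0}^{N-1}\frac1{k+1}\Bigl(1-\frac{k}{2N}\Bigr)\ge H-\frac12.
\end{equation}

To bound $\gapC g(x)$, put $\mu=1-e^{-1/H}$ and choose the margins $m_k=\mu N/(k(k+1))$. Then $\langle m,x_Z\rangle=\mu H$, and
\begin{equation}\label{eq:Msum}
\mathbf{M}D_y(\mathbf{1}-m)=N\sum_{k=k_0}^{N-1}\frac{(1-\bar y^{\,k}-\mu)_+}{k(k+1)}.
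\end{equation}
Let $\beta=1-\bar y$ and $\kappa=k_0/(k_0-1)$, and set
\[
\lambda=\int_0^\infty\frac{(1-e^{-w}-\mu)_+}{w^2}\,dw=\Phi(H)-\mu H .
\]
Since $\mu H\le1$, we have $\lambda\ge1$ for large $d$.

We claim that the sum over $k$ in \eqref{eq:Msum} is at most $\kappa\lambda\beta$. For $\beta=0$ it vanishes. For $\beta\ge1/k_0$ it is at most $1/k_0\le\beta$. In the remaining case, let $\omega=-\ln\bar y$, so that $0<\omega\le\beta/(1-\beta)\le\kappa\beta$. The function $t\mapsto(1-e^{-\omega t}-\mu)_+$ is non-decreasing, and $\int_k^{k+1}t^{-2}dt=1/(k(k+1))$. The sum is therefore at most
\[
\int_0^\infty\frac{(1-e^{-\omega t}-\mu)_+}{t^2}\,dt=\omega\lambda\le\kappa\lambda\beta .
\]

Lemma~\ref{lem:margin} applies with $h(y)=\kappa\lambda N(1-\bar y)$, and $h(x_Y)=\kappa\lambda$. Hence
\[
\gapC g(x)\le\mu H+\kappa\lambda\le\kappa\,\Phi(H).
\]
This gap is positive by \eqref{eq:lowT} and Proposition~\ref{prop:upper}. The ratio is at least $\rho(H)(1-\frac1{2H})(1-\frac1{k_0})=\rho(H)-o(1)$.
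\qed\end{proof}

\begin{corollary}[The term-by-term conjecture is false]\label{cor:main}
As $d\to\infty$,
\begin{equation}
R(d)=\frac{\ln d}{\ln\ln d+1-\eul}+O(1).
\end{equation}
The same formula holds when $d$ bounds the number of variables. The worst ratio for degree $d$ over all boxes in the non-negative orthant, or over all boxes in the positive orthant, also equals $R(d)$.
\end{corollary}
\begin{proof}
The number $\Lambda$ in Proposition~\ref{prop:upper} is $\ln d+O(\ln\ln d)$. The first two claims thus follow from Lemma~\ref{lem:rho} and Propositions~\ref{prop:upper} and~\ref{prop:lower}.

On a box $\prod_i[l_i,r_i]$ with $l_i\ge0$, substitute $l_i+(r_i-l_i)x_i$ for the $i$th variable. Each term $c_A\chi_A$ becomes a constant plus some $g_A\in\mathcal{P}_d$. As $\gapT$ is additive, the term-by-term gap on the box is
\[
\sum_A\gapC g_A\le\sum_A\gapT g_A=\gapT\Bigl(\sum_Ag_A\Bigr)\le R(d)\,\gapC\Bigl(\sum_Ag_A\Bigr).
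\]
Conversely, closures depend continuously on the values at the vertices. Both gaps on $[\eta,1]^V$ therefore tend to those on the unit cube as $\eta\to0$.
\qed\end{proof}

\subsection{Polynomial time relaxations}\label{sec:hard}

The example above is highly symmetric, and the single plane in its proof already gives a much better bound than $\mathbf{T}$ at $x$. We now show that such improvements cannot be found efficiently in general.

\begin{definition}[2-to-1 game]
A 2-to-1 game has a bipartite graph, a rational probability distribution on its edges $e=(v,w)$, and finite alphabets $\Sigma$ and $\Sigma'$. Each edge carries a map $\pi_e:\Sigma\to\Sigma'$ under which every label has at most two preimages. A labeling gives each left vertex $v$ a label $\sigma_v\in\Sigma$ and each right vertex $w$ a label $\sigma'_w\in\Sigma'$. It satisfies $e$ if $\pi_e(\sigma_v)=\sigma'_w$. The value of the game is the largest probability with which a labeling satisfies a random edge.
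\end{definition}

\begin{proposition}[2-to-1 games theorem \cite{KMS17,DKKMS,KMS23}]\label{prop:games}
For every $\varepsilon>0$ there are alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\varepsilon$ from those of value at most $\varepsilon$.
\end{proposition}

We first analyze the gadget for one edge. Let $\Omega$ be a set of $N$ colors, let $\iota:\Sigma\to\Gamma$ be an injection into a finite set of rows, and let $k\ge1$. Draw a uniform array $\Xi\in\Omega^{\Gamma\times\mathbb{Z}_k}$ and independent uniform shifts $t_\sigma\in\mathbb{Z}_k$ for $\sigma\in\Sigma$. Define strings $\xi^i\in\Omega^\Sigma$ by
\begin{equation}\label{eq:gadget}
\xi^i(\sigma)=\Xi\bigl(\iota(\sigma),\,t_\sigma+i\bigr),\qquad i\in\mathbb{Z}_k .
\end{equation}
All pairs $(\Xi,\xi^i)$ have the same distribution, and each $\xi^i$ is uniform.

Let $F:\Omega^{\Gamma\times\mathbb{Z}_k}\to\{0,1\}$ and $G:\Omega^\Sigma\to\{0,1\}$. Norms and inner products of such functions are those of $L^2$ for the uniform probability measure. Put
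\[
F_r=\E[F\mid\text{row }r]-\E F,\qquad G_\sigma=\E[G\mid\text{coordinate }\sigma]-\E G .
\]
For $0<\tau<1$, define the lists
\begin{equation}\label{eq:lists}
\mathcal{L}(F)=\{r\in\Gamma:\|F_r\|>\tau^2\},\qquad
\mathcal{L}(G)=\{\sigma\in\Sigma:\|G_\sigma\|>\tau\}.
\end{equation}
They do not depend on $\iota$. By orthogonality, $|\mathcal{L}(F)|\le\tau^{-4}$ and $|\mathcal{L}(G)|\le\tau^{-2}$.

\begin{lemma}\label{lem:edge}
Let $a=\E F$ and $q=N\,\E G$. If $\iota(\mathcal{L}(G))\cap\mathcal{L}(F)=\emptyset$, then
\begin{equation}
N\,\E\bigl[F(\Xi)G(\xi^0)\bigr]\le aq+2k^{-1/4}\Bigl(\frac{aN}{k}+q\Bigr)+2N^2\tau .
\end{equation}
\end{lemma}
\begin{proof}
Let $\beta=\E G$, and let $G=\sum_{I\subseteq\Sigma}G_I$ be the orthogonal Efron--Stein decomposition \cite[Section~8.3]{ODonnell}. The function $G_I$ depends only on the coordinates in $I$ and has mean zero in each of them. Also $G_\emptyset=\beta$, $G_{\{\sigma\}}=G_\sigma$, and $\sum_I\|G_I\|^2=\beta$.

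Let $\bar G_I(\Xi)=\E_t\,G_I(\xi^0)$. This is an average of $k^{|I|}$ functions of $\Xi$, one for each choice of $(t_\sigma)_{\sigma\in I}$, and each has norm $\|G_I\|$. Different pairs $(I,(t_\sigma)_{\sigma\in I})$ read different sets of cells of $\Xi$. Integrating out a cell read by only one of them shows that the two functions are orthogonal. Hence the $\bar G_I$ are orthogonal, and
\begin{equation}\label{eq:decay}
\|\bar G_I\|^2=k^{-|I|}\|G_I\|^2 .
\end{equation}
We split $\E[F(\Xi)G(\xi^0)]=\sum_I\langle F,\bar G_I\rangle$ into four parts.

The empty set contributes $a\beta$.

The sets with $|I|\ge2$ contribute at most $\sqrt{a\beta}/k$, by \eqref{eq:decay} and Cauchy--Schwarz.

For $\sigma\in\mathcal{L}(G)$, the function $\bar G_{\{\sigma\}}$ has mean zero and depends only on row $\iota(\sigma)\notin\mathcal{L}(F)$. So $\langle F,\bar G_{\{\sigma\}}\rangle=\langle F_{\iota(\sigma)},\bar G_{\{\sigma\}}\rangle\le\tau^2\|G_\sigma\|$. By Cauchy--Schwarz, these singletons contribute at most $\tau^2|\mathcal{L}(G)|^{1/2}\le\tau$.

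For the other singletons, let $W=\sum_{\sigma\notin\mathcal{L}(G)}G_\sigma$ and $\nu=\|W\|$. By \eqref{eq:decay} they contribute at most $\nu\sqrt{a/k}$. The summands of $W$ are independent, have mean zero, and satisfy $G_\sigma^2\le N\tau^2$ pointwise. Thus $\E W^4\le3\nu^4+N\tau^2\nu^2$. If $\nu^2\ge N\tau^2$, H\"older's inequality gives
\[
\nu^2=\langle G,W\rangle\le\beta^{3/4}(4\nu^4)^{1/4}=\sqrt2\,\beta^{3/4}\nu .
\]
In either case, $\nu\le\sqrt2\,\beta^{3/4}+\sqrt N\tau$.

Add the four parts, multiply by $N$, and write $\alpha=aN/k$. Using $a^{1/2}\le a^{1/4}$, we obtain the bound
\[
aq+k^{-1/2}\alpha^{1/2}q^{1/2}+\sqrt2\,k^{-1/4}\alpha^{1/4}q^{3/4}+2N^2\tau .
\]
Finally, $\alpha^{1/2}q^{1/2}\le(\alpha+q)/2$, $\alpha^{1/4}q^{3/4}\le\alpha+q$, and $\frac12+\sqrt2<2$.
\qed\end{proof}

\begin{proposition}\label{prop:hard}
Fix a sufficiently large $d$. Suppose a polynomial time algorithm takes a function $g\in\mathcal{P}_d$, listed by its rational coefficients, and a rational point $x$, and returns a number $\mathbf{B}g(x)\le\mathbf{C}g(x)$ with
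\begin{equation}\label{eq:hardratio}
\mathbf{U}g(x)-\mathbf{B}g(x)\le\frac{\ln d}{\ln\ln d+11}\;\gapC g(x).
\end{equation}
Then $\mathrm{P}=\mathrm{NP}$.
\end{proposition}
\begin{proof}
Set
\[
b=\lceil\ln d\rceil,\quad L=\lfloor\log_bd\rfloor-4,\quad N=b^{L+4},\quad
\tau=\frac1{2bN^2},\quad\varepsilon=\frac{\tau^6}{bN}.
\]
For $1\le j\le L$ let $k_j=N/b^j$, so that $b^4\le k_j\le d/b$. Take a game from Proposition~\ref{prop:games} with this $\varepsilon$. Let $\Gamma=\Sigma'\times\{1,2\}$. For each edge, fix an injection $\iota_e:\Sigma\to\Gamma$ whose first component is $\pi_e$.

\emph{The instance.} There is a variable $y_{v,\xi}$ for each left vertex $v$ and each $\xi\in\Omega^\Sigma$. There is a variable $z_{j,w,\Xi}$ for each level $j$, right vertex $w$ and array $\Xi\in\Omega^{\Gamma\times\mathbb{Z}_{k_j}}$. The point $x$ gives the value $1-1/N$ to each $y$-variable and $2b^{-j}$ to each $z$-variable of level $j$.

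To draw a monomial of level $j$, draw an edge $e=(v,w)$, run \eqref{eq:gadget} with $\iota=\iota_e$ and $k=k_j$, and take
\[
A_j=\{z_{j,w,\Xi}\}\cup\{y_{v,\xi^i}:i\in\mathbb{Z}_{k_j}\}.
\]
Let $g=\sum_{j=1}^Lb^j\,\E\chi_{A_j}$. Its degree is at most $d/b+1\le d$, and the head of each monomial is its $z$-variable. Since $d$ and the alphabets are fixed, $g$ can be written down in polynomial time.

\emph{If the value is at least $1-\varepsilon$, then $\gapC g(x)\ge L-1$.} Fix an optimal labeling and draw a uniform color $c\in\Omega$. Set $y_{v,\xi}=0$ exactly when $\xi(\sigma_v)=c$. Set $z_{j,w,\Xi}=1$ if $c$ occurs in row $(\sigma'_w,1)$ or row $(\sigma'_w,2)$ of $\Xi$. This event has probability at most $2k_j/N=2b^{-j}$. Outside it, set the variable by an independent coin chosen to make its mean exactly $2b^{-j}$. This is a rounding of $x$.

On a satisfied edge, $\iota_e(\sigma_v)$ is one of those two rows, and the values $\xi^i(\sigma_v)$ run through it. So $D_{A_j}=1$ whenever $c$ occurs in this row. Over $c$ and $\Xi$, that has probability $1-(1-1/N)^{k_j}\ge b^{-j}(1-b^{-j}/2)$. By Lemma~\ref{lem:shift},
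\[
\gapC g(x)\ge(1-\varepsilon)(L-\tfrac12)\ge L-1 .
\]

\emph{If the value is at most $\varepsilon$, then $\gapC g(x)\le1+10L/b$.} Fix any binary assignment $(z,y)$. Put
\[
F_{j,w}(\Xi)=z_{j,w,\Xi},\quad G_v(\xi)=1-y_{v,\xi},\quad a_{j,w}=\E F_{j,w},\quad q_v=N\,\E G_v .
\]
Call $e=(v,w)$ \emph{matched} if $\iota_e(\mathcal{L}(G_v))$ meets $\bigcup_j\mathcal{L}(F_{j,w})$.

Label each $v$ by a uniform element of $\mathcal{L}(G_v)$. Label each $w$ by the first component of a uniform element of $\bigcup_j\mathcal{L}(F_{j,w})$. Make these choices independently, and use any label if a list is empty. A matched edge is satisfied with probability at least $\tau^6/L$. So the matched edges have total probability at most $\varepsilon L\tau^{-6}=L/(bN)$.

Write $D(z,y)=\E_e\sum_jD_{e,j}$, where $D_{e,j}=b^j\,\E[D_{A_j}(z,y)\mid e]$. On every edge, $\sum_jD_{e,j}\le\sum_jb^j\le N$. The matched edges thus contribute at most $L/b$ to $D(z,y)$.

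A union bound over the $k_j$ tails gives
\[
D_{e,j}\le\min\Bigl(b^ja_{j,w},\ N\,\E\bigl[F_{j,w}(\Xi)G_v(\xi^0)\bigr]\Bigr).
\]
On an unmatched edge Lemma~\ref{lem:edge} applies. Since $k_j^{-1/4}\le1/b$ and $2N^2\tau=1/b$,
\[
D_{e,j}\le a_{j,w}\min(b^j,q_v)+2b^{j-1}a_{j,w}+\frac{2q_v+1}{b}.
\]
As $0\le a_{j,w}\le1$, it follows that
\begin{equation}\label{eq:level}
D_{e,j}-3b^{j-1}a_{j,w}\le\bigl(\min(b^j,q_v)-b^{j-1}\bigr)_++\frac{2q_v+1}{b}.
\end{equation}
The positive part in \eqref{eq:level} is the length of $[b^{j-1},b^j]\cap[0,q_v]$. These lengths sum over $j$ to at most $q_v$.

Define the non-negative margins $m$ by $\langle m,z\rangle=3\sum_jb^{j-1}\E_e\,a_{j,w}$. Summing \eqref{eq:level} over $j$, averaging over edges and adding the matched edges, we get
\[
D(z,y)-\langle m,z\rangle\le h(y):=\Bigl(1+\frac{2L}{b}\Bigr)\E_e\,q_v+\frac{2L}{b}
\]
for every binary $(z,y)$. The function $h$ is affine. At $x$, the affine forms $q_v$ and $a_{j,w}$ equal $1$ and $2b^{-j}$. Lemma~\ref{lem:margin} gives $\gapC g(x)\le6L/b+1+4L/b$, as claimed.

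\emph{Conclusion.} As $d\to\infty$,
\[
\frac{1+10L/b}{L-1}=\frac{\ln\ln d+10+o(1)}{\ln d}.
\]
Consider $\mathbf{U}g(x)-\mathbf{B}g(x)$, which is computable in polynomial time by Lemma~\ref{lem:closures}. In the first case it is at least $\gapC g(x)\ge L-1$. In the second case, \eqref{eq:hardratio} makes it smaller than $L-1$ for large $d$. It therefore distinguishes the two cases.
\qed\end{proof}

\begin{remark}
The proof does not assume that $\mathbf{B}g$ is convex or that it is an extension. It covers every lower bound computable in polynomial time, including those that share auxiliary variables between terms or add cutting planes.
\end{remark}

\section{Validation on an explicit family}\label{sec:example}

The failure of the conjecture can be checked without asymptotic estimates. Let $b\ge L\ge2$ be integers and $N=b^L$. Identify $y_1,\dots,y_N$ with the leaves of a complete $b$-ary tree of depth $L$. A \emph{block of level $j$} is the set of leaves below a node of depth $j$. Define
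\begin{equation}\label{eq:tree}
g(z,y)=\sum_{j=1}^L\ \sum_{B\text{ of level }j}z_j\prod_{i\in B}y_i ,
\end{equation}
and let $x$ give the value $b^{-j}$ to $z_j$ and $1-1/N$ to each $y_i$.

\begin{proposition}
For the function \eqref{eq:tree}, $\gapT g(x)=L$ and $\gapC g(x)=1+(L-1)/b$.
\end{proposition}
\begin{proof}
Level $j$ has $b^j$ monomials, each with $u=s=b^{-j}$. So $\gapT g(x)=L$.

If $q$ of the $y_i$ are zero, then $D(z,y)\le\sum_jz_j\min(b^j,q)$. Take $m_1=0$ and $m_j=b^{j-1}$ for $j\ge2$. Then
\[
\mathbf{M}D_y(\mathbf{1}-m)\le\sum_j\bigl(\min(b^j,q)-m_j\bigr)_+\le q,
\]
and Lemma~\ref{lem:margin} gives $\gapC g(x)\le(L-1)/b+1$.

For equality, set $z_j=[\theta\le b^{-j}]$ with $\theta$ uniform on $[0,1]$, and let $J=\sum_jz_j$. If $J=0$, set all $y_i$ to one. Otherwise choose $r\in\{J-1,J\}$ by an independent coin, and set exactly one uniform leaf in each block of level $r$ to zero. Then $q=b^r$.

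Always choosing $J-1$ gives $\E q\le L/b\le1$, and always choosing $J$ gives $\E q\ge1$. So some bias of the coin gives $\E q=1$. By symmetry of the leaves, the result is a rounding of $x$. In every outcome, $D=\sum_{1\le j<J}b^j+q=\langle m,z\rangle+q$, so the certificate is attained.
\qed\end{proof}

The ratio is $Lb/(b+L-1)$, which exceeds $L/2$. Table~\ref{tab:ratios} lists some values beyond the bilinear bound of $2$.

\begin{table}
\centering
\caption{Exact gaps of the function in Equation~\eqref{eq:tree}.}\label{tab:ratios}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{ccrrccc}
\toprule
$L$ & $b$ & variables & degree & $\gapT g(x)$ & $\gapC g(x)$ & ratio\\
\midrule
3 & 5 & 128 & 26 & 3 & $7/5$ & $15/7$\\
4 & 4 & 260 & 65 & 4 & $7/4$ & $16/7$\\
5 & 5 & 3130 & 626 & 5 & $9/5$ & $25/9$\\
6 & 6 & 46662 & 7777 & 6 & $11/6$ & $36/11$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Conclusions}

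We have studied the term-by-term relaxation of a positive multilinear function, which is a sum of slack rescalings. Its gap can exceed the gap between the envelopes by an unbounded factor, which refutes the conjecture of \cite{LNL}. The worst factor for degree $d$ is $\ln d/(\ln\ln d+1-\eul)$ up to an additive constant. By Proposition~\ref{prop:order}, the lower bound also applies to $\mathbf{J}_1$, $\mathbf{J}_2$ and every extension that they dominate.

The results nevertheless support the use of this relaxation. Its loss grows slowly with the degree and does not otherwise depend on the number of variables or terms. Unless $\mathrm{P}=\mathrm{NP}$, its worst-case ratio is within a factor $1+o(1)$ of the best that any polynomial time method can guarantee. Our analysis leaves a difference between the constants $1-\eul$ and $11$ in the second-order term. It also does not give the exact value of $R(d)$ for small $d\ge3$, the range that arises most often in solvers.

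\end{document}
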